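\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{hyp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\title{A Square-Root Law for Updating Discrete Optimal Transport Maps\\ in Dimension Five and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When new observations arrive, a discrete optimal transport map must be either extended or recomputed. We determine how much of the map changes under recomputation. Take two $n$-samples from positive H\"older densities on the unit cube of dimension $d\ge5$, and add one point to each. The number of earlier points that receive a new counterpart, divided by $\sqrt n$, converges to a Rayleigh law. The scale is a dimensional constant times an explicit functional of the densities, and the affected points are spread over the whole support with an explicit distribution. More generally, the possible updates form a tree, whose distances converge to those of the Brownian continuum random tree. We deduce consequences for data repair and counterfactual explanations.
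\end{abstract}

\textbf{Keywords:} Optimal Transport, Random Matching, Continuum Random Tree, Counterfactuals.

\section{Introduction}

Optimal Transport (OT) gives each member of one sample a counterpart in another. In algorithmic fairness, these counterparts serve to repair a data set \citep{gordaliza} or to explain individual decisions \citep{black}. A matching $T_n$ between two $n$-samples says nothing about a new individual. For this reason \citet{delara}, building on \citet{hallin}, construct a consistent extension of $T_n$ to the whole space. They set aside the alternative, which is to solve the problem again with the new data, partly because the recomputed map does not extend the old one.

This raises a basic question: how far is $T_{n+1}$ from being an extension of $T_n$? The new individual takes the counterpart of a second one, who takes that of a third, and so on until the new target is reached. Results on empirical maps \citep{manole}, potentials \citep{gms}, functionals \citep{kono} or costs \citep{feng} do not give the length of this chain, because each of its members moves by a vanishing distance.

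Earlier work on such chains in Euclidean matching concerns the plane. \citet{cara21} found numerically that they have the fractal dimension of loop-erased random walk, and \citet{cara26} study the spanning trees that they form and a conjectured link with $\mathrm{SLE}_2$. For assignments with independent costs, \citet{mordant} expresses the law of the dual variables as a sum over trees. Separately, \citet{pr} proved that the uniform spanning tree of the discrete torus of dimension $d\ge5$ converges to the continuum random tree of \citet{aldous}. Related results cover transitive or nearly regular graphs \citep{ans,mns}. We know of no earlier determination of the order of the chain length for Euclidean matching in any dimension $d\ge3$.

In this paper, we find the order and the limit law of this length for all $d\ge5$, for two possibly different distributions. We also locate the individuals in the chain and identify the scaling limit of the tree of all chains. We then apply these results to transport-based fairness procedures.

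\section{Updating an OT map with new observations}\label{updating}

Let $\mu_0$ and $\mu_1$ be probability measures on $Q=[0,1]^d$. The following assumption is in force throughout.

\begin{hyp}\label{hyp}
We have $d\ge5$, and $\mu_0,\mu_1$ have densities $f_0,f_1$ that are positive and H\"older continuous on $Q$.
\end{hyp}

\subsection{Background in Optimal Transport}

Write $|\cdot|$ for the Euclidean norm and $T=\nabla\varphi$ for the Brenier map from $\mu_0$ to $\mu_1$. Let $X_1,X_2,\ldots\sim\mu_0$ and $Y_1,Y_2,\ldots\sim\mu_1$ be independent. The discrete OT map $T_n$ is the almost surely unique bijection from $\{X_i\}_{i\le n}$ to $\{Y_j\}_{j\le n}$ that minimizes $\sum_i|X_i-T_n(X_i)|^2$. We study the set of reassigned individuals and its size,
\[
\mathcal R_n:=\{i\le n:T_{n+1}(X_i)\ne T_n(X_i)\},\qquad K_n:=\#\mathcal R_n.
\]

\subsection{The reassignment tree}

Set $N=n+1$. For $j\le N$, let $\sigma_j$ be the optimal matching of $X_1,\ldots,X_n$ with $\{Y_k:k\le N,\ k\ne j\}$. Thus $\sigma_N=T_n$. Define
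\[
D_n(j,k):=\#\{i\le n:\sigma_j(X_i)\ne\sigma_k(X_i)\}.
\]
A vector $\psi\in\R^N$ defines a convex function and its Laguerre cells,
\[
\hat\varphi(x):=\max_{j\le N}\{\langle x,Y_j\rangle-\psi_j\},\qquad
L_j:=\{x\in Q:\hat\varphi(x)=\langle x,Y_j\rangle-\psi_j\}.
\]

\begin{prop}\label{tree}
Almost surely, there is a unique pair made of a vector $\psi$ with $\psi_N=0$ and a tree $\mathcal T_n$ on $\{1,\ldots,N\}$ with labelled edges $e_1,\ldots,e_n$, such that $X_i\in L_j\cap L_k$ whenever $e_i=\{j,k\}$. The matchings $\sigma_j$ and $\sigma_k$ differ exactly at the labels of the path from $j$ to $k$, so $D_n$ is the graph distance of $\mathcal T_n$. If $X_N\in L_j$, then $T_{n+1}$ extends $\sigma_j$ and $K_n=D_n(j,N)$.
\end{prop}

From now on $\psi$ is this vector. The map $\hat T:=\nabla\hat\varphi$ sends a new point to the counterpart it would receive after recomputation. Define masses and conductances by
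\[
m_j:=N\mu_0(L_j),\qquad
w_{jk}:=\frac1{|Y_j-Y_k|}\int_{L_j\cap L_k}f_0\,d\mathcal H^{d-1}.
\]

\begin{prop}\label{law}
The vector $(m_j/N)_{j\le N}$ is uniform on the simplex and independent of the targets. Given the targets and $\psi$, the probability that $\mathcal T_n$ equals a given tree is proportional to the product of $w_e$ over its edges.
\end{prop}

These two propositions are only our starting point. The first is linear programming duality; see also \citet{cara26}. The second follows from a change of variables of the kind used by \citet{mordant}.

\subsection{Limit law of the update}

Take $k$ independent uniform vertices in a uniform labelled tree on $N$ vertices. \citet{aldous} showed that their distances, divided by $\sqrt N$, converge jointly in law. The limit $(\mathsf D_{ab})_{a,b\le k}$ is the distance matrix of $k$ random points of the \emph{Brownian continuum random tree}, and $\P(\mathsf D_{12}>t)=e^{-t^2/2}$. Set
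\[
\omega(x):=\big(f_0(x)f_1(T(x))\big)^{1/d},\qquad
d\bar\mu:=\frac{\omega\,d\mu_0}{\int\omega\,d\mu_0}.
\]

\begin{thm}\label{main}
There is a constant $\kappa_d\in(0,\infty)$, depending only on $d$, such that the following hold under Assumption \ref{hyp} with
\[
\kappa:=\kappa_d\,\frac{\int\omega\,d\mu_0}{\big(\int\omega^2\,d\mu_0\big)^{1/2}}.
\]
\begin{enumerate}
\item For every $t\ge0$,
\[
\P\big(K_n>t\kappa\sqrt n\big)\xrightarrow[n\to\infty]{}e^{-t^2/2}.
\]
\item The measure $K_n^{-1}\sum_{i\in\mathcal R_n}\delta_{X_i}$ converges weakly to $\bar\mu$, in probability.
\item For every $k\ge2$,
\[
\Big(\frac{D_n(a,b)}{\kappa\sqrt n}\Big)_{a,b\le k}\xrightarrow[n\to\infty]{\mathrm{law}}(\mathsf D_{ab})_{a,b\le k}.
\]
\end{enumerate}
\end{thm}

The difficulty is that the conductances are bounded neither above nor below, and each depends on all the data through a nonlinear equation. The proof has three parts. First, a regularity estimate for the Monge--Amp\`ere equation bounds the cells, and the monotonicity of $\hat T$ turns this into heat kernel bounds. Second, the network has the same local limit everywhere, up to the factor $\omega$. Third, we adapt the block decomposition of \citet{pr} to these inhomogeneous networks. All proofs are in the appendix.

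\begin{rem}
The constant $\kappa_d$ is defined in \eqref{constants} through random walks on an infinite network. We have no closed form for it. By the Cauchy--Schwarz inequality $\kappa\le\kappa_d$, so uniform densities give the longest chains. The cube is used to handle the boundary by reflection.

We expect the condition $d\ge5$ to be sharp, but do not prove it. For $d=1$, $K_n$ has order $n$. For $d=2$, the simulations of \citet{cara21} suggest $n^{5/8}$. For $d=4$, the lattice analogue has a logarithmic correction \citep{schweinsberg}.
\end{rem}

\section{Applications}\label{applications}

In this section, $\mu_0$ and $\mu_1$ are the laws of the features in two protected groups.

\subsection{Repair of a growing data set}

For groups of equal size, the total repair of \citet{gordaliza} replaces both $X_i$ and $T_n(X_i)$ by their midpoint. Suppose that individuals arrive in pairs and that the repair is kept exact. Then $K_n$ existing records in each group must be rewritten at step $n+1$.

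\begin{prop}\label{online}
We have $\displaystyle\liminf_{n\to\infty}n^{-3/2}\,\E\sum_{k<n}K_k\ge\frac{\sqrt{2\pi}}3\,\kappa$.
\end{prop}

This cost is borne by every algorithm that stores the exact matching. By contrast, a fixed extension such as that of \citet{delara} never rewrites a record.

\subsection{Stability of Counterfactual Explanations}

Let $h:\R^d\times\{0,1\}\to\{0,1\}$ be a classifier. Following \citet{black} and \citet{delara}, define the negative Flip Set and its empirical version by
\[
F^-:=\{x:h(x,0)<h(T(x),1)\},\qquad
F_n^-:=\{i\le n:h(X_i,0)<h(T_n(X_i),1)\}.
\]
Reversing the inequalities defines $F^+$ and $F_n^+$. An audit gives each individual a verdict, namely membership of a Flip Set, and an explanation, namely the counterpart.

\begin{prop}\label{flip}
Suppose that $h(\cdot,0)$ and $h(\cdot,1)$ are continuous almost everywhere, and let $\star\in\{-,+\}$. Then
\[
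\frac{\#(F_n^\star\cap\mathcal R_n)}{\sqrt n}\xrightarrow{\mathrm{law}}\kappa\,\bar\mu(F^\star)\,\mathsf D_{12},
\qquad
\frac{\#(F_n^\star\,\triangle\,F_{n+1}^\star)}{\sqrt n}\xrightarrow{\P}0.
\]
\end{prop}

When $\mu_0(F^\star)>0$, one new pair therefore changes the explanations of order $\sqrt n$ flagged individuals. Only a vanishing fraction of them receive a different verdict.

\section{Conclusion}

In dimension at least five, one new pair of observations changes a discrete OT map at order $\sqrt n$ points. The limit law is Rayleigh, and the densities affect only its scale. The possible updates form a tree with the same limiting distances as a uniform random tree. Dimensions three and four, and supports other than the cube, are not covered by our argument.

\appendix

\section{Proofs of Section \ref{updating}}

Throughout, $N$ is large and constants $c,C$ do not depend on it. We write $\ell:=N^{-1/d}$, and $B_r$ for the ball of radius $r$ centered at the origin.

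\subsection{Intermediary results}

\subsubsection*{The tree and its law}

\begin{proof}[Proof of Proposition \ref{tree}]
Let $\psi$ be an optimal dual vector for the transport between the uniform measures on $\{X_i\}_{i\le n}$ and $\{Y_j\}_{j\le N}$. Join source $i$ to target $j$ when $X_i\in L_j$. A cycle in this bipartite graph would give a relation $\sum_s\langle X_{i_s},Y_{j_s}-Y_{j_{s+1}}\rangle=0$, and almost surely no such relation holds. The graph contains the support of an optimal plan, so a component with $a$ sources and $b$ targets satisfies $a/n=b/N$. As $n$ and $N$ are coprime, the graph is connected. It is thus a tree with $2n$ edges. Every source has degree at least two because $1/n>1/N$, hence exactly two. This proves existence.

Now take any pair as in the statement. Root the tree at $j$ and send $X_i$ to the endpoint of $e_i$ farther from the root. This is a bijection onto the targets other than $Y_j$. Each of its pairs achieves equality in $\langle x,Y_k\rangle\le\hat\varphi(x)+\psi_k$, so it is optimal and equals $\sigma_j$. Moreover, $\psi_j+\sum_i\langle X_i,\sigma_j(X_i)\rangle$ does not depend on $j$. This determines $\psi$, and then the tree. Moving the root from $j$ to $k$ reverses exactly the edges between them. Finally, if $X_N\in L_j$, the pair $(X_N,Y_j)$ also achieves equality, so adding it to $\sigma_j$ gives $T_{n+1}$.
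\end{proof}

\begin{proof}[Proof of Proposition \ref{law}]
Condition on the targets and fix a labelled tree with edges $e_i=\{j_i,k_i\}$. On $\{\psi_N=0\}$, the linear map $\psi\mapsto(\psi_{j_i}-\psi_{k_i})_{i\le n}$ has determinant $\pm1$. Slice the law of each $X_i$ along the hyperplanes $\langle x,Y_{j_i}-Y_{k_i}\rangle=\psi_{j_i}-\psi_{k_i}$. By Proposition \ref{tree} and Fubini's theorem, the joint density of $\psi$ and the labelled tree is $\prod_iw_{e_i}(\psi)$. This proves the second claim.

By the matrix-tree theorem, $\psi$ has density $n!\det\mathcal L(\psi)$, where $\mathcal L$ is the Laplacian of $w$ without its last row and column. On the set where all cells have positive mass, $\psi\mapsto(\mu_0(L_j))_{j\le n}$ is a $C^1$ diffeomorphism onto the open simplex, with derivative $-\mathcal L$ \citep{kmt}. The image measure has constant density $n!$, which accounts for total mass one.
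\end{proof}

\subsubsection*{Size of the cells}

By Proposition \ref{law}, $\hat T$ is the Brenier map from $\mu_0$ to $\nu:=N^{-1}\sum_jm_j\delta_{Y_j}$. We may write $m_j=NE_j/\sum_kE_k$, with standard exponential variables $E_j$ independent of each other and of the targets.

Extend $\mu_0,\mu_1,\nu$ to $\R^d$ by reflection in the hyperplanes $\{x_i=k\}$, $k\in\mathbb Z$. Write $\frac12|x|^2-\hat\varphi(x)=\min_j\{\frac12|x-Y_j|^2-a_j\}$, and include in the minimum all reflected copies of $Y_j$ with the same $a_j$. The copy nearest to a point of $Q$ is $Y_j$ itself. Hence $\hat\varphi$ is unchanged on $Q$, and is now a convex function on $\R^d$ whose gradient transports the extended measures. Extend $\varphi$ in the same way. The extended densities are periodic, positive and H\"older. By \citet{cordero}, $\varphi$ is therefore $C^{2,\beta}$ for some $\beta>0$, and $D^2\varphi$ is bounded and uniformly positive. We decrease $\beta$ so that $f_0,f_1\in C^\beta$.

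Let $\Delta_j(r)$ be the supremum of $r^{-d-1}|\int\zeta\,d(\nu-\mu_1)|$ over $1$-Lipschitz functions $\zeta$ supported in $Y_j+B_r$. Set
\[
\rho_j:=1\vee\sup_{\ell\le r\le1}(r/\ell)\,\Delta_j(r)^4.
\]

\begin{lem}\label{data}
For every $p$ we have $\E\rho_j^p\le C_p$. Moreover,
\begin{equation}\label{close}
\E\int_Q|\hat T-T|^2d\mu_0\le C\ell^2,\qquad
\sup_{x\in\R^d}\ \sup_{y\in\partial\hat\varphi(x)}|y-T(x)|\xrightarrow{\P}0.
\end{equation}
\end{lem}

\begin{proof}
For a dyadic cube $S$ of side $s\in[\ell/2,1]$, Rosenthal's inequality gives
\begin{equation}\label{ros}
\|\nu(S)/\mu_1(S)-1\|_{L^p}\le C_p(\ell/s)^{d/2}.
\end{equation}
This also holds conditionally on $Y_j$. Cover $Y_j+B_r$ by such cubes with $s\asymp\sqrt{r\ell}$, and replace $\zeta$ by a constant on each. We obtain $\|\Delta_j(r)\|_{L^p}\le C_p(s/r+(\ell/s)^{d/2})\le C_p(\ell/r)^{1/2}$. Summing over dyadic $r$ bounds the moments of $\rho_j$.

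The cost $\varphi(x)+\varphi^*(y)-\langle x,y\rangle$ is comparable to $|y-T(x)|^2$, and $\hat T$ is optimal for it. Hence $\int_Q|\hat T-T|^2d\mu_0\le CW_2^2(\mu_1,\nu)$, as in \citet{manole}. The dyadic bound of \citet[Proposition 1]{wb} reads
\[
W_2^2(\mu_1,\nu)\le C\ell^2+C\sum_{s\ge\ell}s^2\sum_S|\nu(S)-\mu_1(S)|,
\]
where $s\le1$ is dyadic and $S$ ranges over the dyadic cubes of side $s$ in $Q$. By \eqref{ros} and $d>4$, its expectation is $O(\ell^2)$. Finally, if gradients of convex functions converge in $L^2_{\rm loc}$ to a continuous gradient, then their subdifferentials converge locally uniformly. Periodicity gives the last claim.
\end{proof}

The next two lemmas follow the perturbation scheme of \citet{caff}. See \citet{gho} for a variational theory with rough data. Put $q(z)=|z|^2/2$.

\begin{lem}\label{step}
There are $\bar\eta,\theta,a\in(0,1)$ and $C$, depending only on $d$, with the following property. Let $\eta,\varepsilon\in(0,\bar\eta]$. Let $u\ge0$ be convex on $\R^d$, with $u(0)=0$ and $|u-q|\le\eta$ on $B_1$. Suppose that $\nabla u$ pushes $f\,dz$ to $\tilde\nu$, that $|f-1|\le\varepsilon$ on $B_1$, and that $|\int\zeta\,d\tilde\nu-\int\zeta\,dy|\le\varepsilon$ for all $1$-Lipschitz $\zeta$ supported in $B_1$. Then there is a matrix $G$ with $\det G=1$ and $|G-I|\le C\eta$ such that
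\[
|\theta^{-2}u(\theta Gz)-q(z)|\le\eta/2+C\varepsilon^a\qquad(z\in B_1).
\]
\end{lem}

\begin{proof}
Let $U=\overline{B_{1/2}}$. For small $\bar\eta$ we have $\partial u(U)\subset B_{3/4}$. Set $t=\varepsilon+\sqrt\varepsilon$. Let $v$ and $v_\pm$ be the Alexandrov solutions of $\det D^2v=1$ and $\det D^2v_\pm=1\pm t$ in $U$ with boundary values $u$. We use existence, comparison and interior regularity as presented in \citet{figalli}. Comparison gives $|v-q|\le\eta$ and $v_+\le v\le v_-\le v_++Ct^{1/d}$.

For a function $g$ on $U$, put $g^\circ(y)=\max_U(\langle\cdot,y\rangle-g)$, which is $\frac12$-Lipschitz. Let $\zeta=(u^\circ-v_+^\circ)_+$ and $J=\int_U(v_+-u)_+$. If $\zeta(y)>0$, every maximizer $z$ for $u^\circ(y)$ satisfies $(v_+-u)(z)\ge\zeta(y)$, and so is interior. By convexity these maximizers are exactly the points $z\in\R^d$ with $y\in\partial u(z)$. Thus $\zeta$ vanishes outside $B_{3/4}$, and $\int\zeta\,d\tilde\nu\le(1+\varepsilon)J$. On the other hand, $\zeta(y)\ge(v_+-u)_+(z)$ whenever $y\in\partial v_+(z)$. Hence
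\[
(1+t)J\le\int\zeta\,dy\le(1+\varepsilon)J+\varepsilon,
\]
which gives $J\le\sqrt\varepsilon$.

Next let $\zeta=(v_-^\circ-u^\circ)_+$ and $J=\int_U(u-v_-)_+$. The same reasoning gives $\int\zeta\,dy\le(1-t)J$, and $\zeta(\nabla u)\ge(u-v_-)_+$ on $U$. Multiply $\zeta$ by a cutoff supported in $B_1$ and equal to one on $B_{3/4}$. We get $(1-\varepsilon)J\le(1-t)J+C\varepsilon$, so $J\le C\sqrt\varepsilon$.

Altogether, $\|u-v\|_{L^1(U)}\le C\varepsilon^{1/(2d)}$. Both functions are $C$-Lipschitz on $B_{3/8}$. Therefore $|u-v|\le C\varepsilon^{2a}$ on $B_{1/4}$, with $a=1/(4d(d+1))$.

For small $\bar\eta$, the sections of $v$ of a fixed small height at points of $B_{3/8}$ are comparable to balls and compactly contained in $B_{1/2}$. Pogorelov's interior theory then bounds the derivatives of $v$ of each order on $B_{3/8}$. So $v-q$ solves a homogeneous, uniformly elliptic linear equation with smooth coefficients, and Schauder's estimate gives $\|v-q\|_{C^3(B_{1/4})}\le C\eta$. Since $u\ge u(0)=0$, we also have $|v(0)|+|\nabla v(0)|\le C\varepsilon^a$. Take $G=D^2v(0)^{-1/2}$. Taylor's formula bounds the error in the statement by $C\theta\eta+C\theta^{-2}\varepsilon^a$. It remains to fix $\theta$ small.
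\end{proof}

\begin{lem}\label{regular}
With probability tending to one, for all $j$, all $x_0\in L_j$, all $x$ and all $y\in\partial\hat\varphi(x)$,
\begin{equation}\label{bilip}
|y-Y_j|\le C(|x-x_0|+\rho_j\ell),\qquad |x-x_0|\le C(|y-Y_j|+\rho_j\ell).
\end{equation}
\end{lem}

\begin{proof}
Let $A_0$ be the positive multiple of $D^2\varphi(x_0)^{-1/2}$ with $(\det A_0)^2=f_1(Y_j)/f_0(x_0)$. Fix a deterministic $M\ge2$ with $|A_0^{\pm1}|\le M/2$. For $r_k=\theta^kr_0$, consider
\[
u_k(z)=r_k^{-2}\big[\hat\varphi(x_0+r_kA_kz)-\hat\varphi(x_0)-\langle Y_j,r_kA_kz\rangle\big].
\]
Here $A_{k+1}=A_kG_k$, where $G_k$ comes from Lemma \ref{step} applied to $u_k$. We divide the rescaled measures by $f_0(x_0)r_k^d\det A_k$. As long as $|A_k^{\pm1}|\le M$, they satisfy the hypotheses of that lemma with
\[
\varepsilon_k=C\big(r_k^\beta+(\rho_j\ell/r_k)^{1/4}\big).
\]
By \eqref{close}, we may start with $\eta_0=Cr_0^\beta+o_\P(1)$, uniformly in $j$ and $x_0$. We continue with $\eta_{k+1}=\eta_k/2+C\varepsilon_k^a$.

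Choose $r_0$ small and $C_1$ large. Over the indices with $r_k\ge C_1\rho_j\ell$, the sums of $\varepsilon_k^a$ and of $\eta_k$ are then as small as we wish. By induction, $|A_k^{\pm1}|\le M$ and $|u_k-q|\le\bar\eta$ on $B_1$ for all these indices. It follows that $\partial u_k(B_{1/2})\subset B_1$ and $(\partial u_k)^{-1}(B_{1/4})\subset B_1$. This proves each inequality in \eqref{bilip} when the parenthesis on its right is below a fixed multiple of $r_0$. Otherwise it follows from \eqref{close}, since $T$ is bi-Lipschitz.
\end{proof}

Normalize the conductances as $c_{jk}:=\ell^{2-d}w_{jk}$, and set $c_j:=\sum_kc_{jk}$. Under \eqref{bilip}, the convex cell $L_j$ has diameter at most $C\rho_j\ell$, and neighbouring targets lie within $C\rho_j\ell$ of $Y_j$. In particular,
\[
c_j\le C\rho_j^{d-1}\,\frac{\ell}{\min_{k\ne j}|Y_j-Y_k|}.
\]
The last ratio has a bounded fourth moment because $d\ge5$. Consequently,
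\begin{equation}\label{moments}
\frac1N\sum_j\big(\rho_j^{6d+2}+c_j^3+m_j^{-3/4}\big)\le A
\end{equation}
holds with probability arbitrarily close to one when $A$ and $N$ are large.

\subsubsection*{Heat kernel bounds}

Let $(Z_t)$ be the walk that jumps from $j$ to $k$ at rate $c_{jk}/m_j$. It is reversible with stationary law $(m_j/N)$. Its symmetric kernel is $p_t(j,k):=\P_j(Z_t=k)/m_k$. We use the time scales
\[
\tau=N^{0.41},\qquad b=N^{0.42},\qquad \mathsf r=N^{0.43}.
\]

\begin{lem}\label{heat}
Assume \eqref{bilip} and \eqref{moments}. Then $\max_{j,k}|Np_t(j,k)-1|\le N^{-2}$ for $t\ge\tau$. For $1\le t\le N^{0.44}$, there are $e_t(j)\ge0$ such that
\[
p_t(j,j)\le Ct^{-9/4}+e_t(j),\qquad \sum_jm_je_t(j)\le CNt^{-10}.
\]
\end{lem}

\begin{proof}
Dilate sources and targets by $1/\ell$. View functions of $j$, including $\rho$, as functions on the dilated cube that are constant on cells. Set $\mathcal E(g)=\sum_{\{j,k\}}c_{jk}(g_j-g_k)^2$.

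Fix a vector $z$. For almost every $x$, a segment $[x,x+z]$ in the cube passes through cells $j_0,\ldots,j_l$ across facets. The numbers $s_i=\langle z,Y_{j_i}-Y_{j_{i-1}}\rangle$ are positive by convexity, and their sum telescopes. By Cauchy--Schwarz and \eqref{bilip},
\[
|g(x+z)-g(x)|^2\le C|z|\big(|z|+\rho(x)\big)\sum_i\frac{(g_{j_i}-g_{j_{i-1}})^2}{s_i}.
\]
The set of $x$ whose segment crosses the facet between $j$ and $k$ has volume at most $Cc_{jk}|\langle z,Y_j-Y_k\rangle|$. So the last sum has integral at most $C\mathcal E(g)$.

For $r\le1/\ell$, split the cube into equal cubes of side comparable to $r$, and let $\bar g$ be the average of $g$ on each. Averaging over $|z|\le Cr$ gives
\begin{equation}\label{poincare}
\int_{\{\rho\le r\}}|g-\bar g|^2\le Cr^2\mathcal E(g).
\end{equation}
By \eqref{moments}, $\max_j\rho_j\le1/\ell$. Using a single cube, we see that the spectral gap is at least $cN^{-2/d}\ge cN^{-0.4}$. Since $\min_jm_j\ge cN^{-4/3}$, the first claim follows.

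For general $r$, \eqref{poincare} gives the Nash-type inequality
\[
\sum_km_kg_k^2\le\sum_{\rho_k>r}m_kg_k^2+Cr^2\mathcal E(g)+Cr^{-d}\Big(\sum_km_k|g_k|\Big)^2.
\]
Take $g=p_t(j,\cdot)$, for which the spectral theorem gives $\mathcal E(g)\le p_t(j,j)/t$. Take $r$ to be a small multiple of $\sqrt t$. For $1\le t\le\ell^{-2}$ we get
\[
p_{2t}(j,j)\le2^{-3d}p_t(j,j)+Ct^{-d/2}+\xi_t(j),\qquad
\xi_t(j):=\sum_{\rho_k>r}m_kp_t(j,k)^2.
\]
By symmetry and \eqref{moments},
\[
\sum_jm_j\xi_t(j)=\sum_{\rho_k>r}m_kp_{2t}(k,k)\le\#\{k:\rho_k>r\}\le CNt^{-3d-1}.
\]
Define $e_1(j)=p_1(j,j)$ and $e_{2t}=2^{-3d}e_t+\xi_t$. For dyadic $t\le\ell^{-2}$, induction gives $p_t(j,j)\le Ct^{-d/2}+e_t(j)$ and $\sum_jm_je_t(j)\le CNt^{-3d}$. At the last such time, $t^{-d/2}\asymp N^{-1}$ and $t^{-3d}\asymp N^{-6}$. Since $p_t(j,j)$ decreases in $t$, the stated bounds follow up to $N^{0.44}$.
\end{proof}

\subsubsection*{The local limit}

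Let $\mathcal P$ be a unit-rate Poisson process on $\R^d$ with independent standard exponential masses $m_y$. Call a random convex function $u$ \emph{balanced} if:
\begin{itemize}
\item $\nabla u$ pushes Lebesgue measure to $\sum_{y\in\mathcal P}m_y\delta_y$;
\item the pair $(\mathcal P,\nabla u-\mathrm{id})$ is stationary;
\item $\E\int_{B_1}|\nabla u(x)-x|^2dx<\infty$.
\end{itemize}
Its \emph{network} joins $y,y'\in\mathcal P$ by a conductance equal to the area of the common facet of their cells divided by $|y-y'|$. The next lemma is akin to the uniqueness theorem of \citet{hs}, but it does not assume that the mean cost is minimal.

\begin{lem}\label{unique}
The network of a balanced function is a translation-equivariant function of $\mathcal P$, and is the same for all balanced functions.
\end{lem}

\begin{proof}
Couple two balanced functions $u,u'$ independently given $\mathcal P$. The coupling is stationary, and it suffices to show that the two networks agree. Work in an ergodic component. Translating the arguments of $u$ and $u'$ preserves their networks, so we may assume that both displacements have mean zero.

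The ergodic theorem and convexity give $\nabla u(x)-x=o(|x|)$, and likewise for $u'$. Put $v=u-u'$. The ergodic theorem also gives $\nabla v(R\,\cdot)\rightharpoonup0$ in $L^2(B_2)$. By Rellich's theorem, $\|v-v_R\|_{L^2(B_{2R})}=o(R^{1+d/2})$, where $v_R$ is the mean of $v$ on $B_{2R}$.

Consider the stationary field $\Gamma(x)=u'(x)+u'^*(\nabla u(x))-\langle x,\nabla u(x)\rangle\ge0$, and define $\Gamma'$ by exchanging $u$ and $u'$. The function $g=u'^*-u^*$ satisfies $g(\nabla u)=v+\Gamma$ and $g(\nabla u')=v-\Gamma'$. Let $\chi\ge0$ be a $(C/R)$-Lipschitz cutoff, supported in $B_R$ and equal to one on $B_{R/2}$. The two gradients have the same image measure. Testing it against $\chi g$ and $\chi$ yields
\[
\int\big(\chi(\nabla u)\Gamma+\chi(\nabla u')\Gamma'\big)
=\int\big(\chi(\nabla u')-\chi(\nabla u)\big)(v-v_R).
\]
For large $R$, the right side is at most $CR^{-1}\|\nabla v\|_{L^2(B_{2R})}\|v-v_R\|_{L^2(B_{2R})}=o(R^d)$. The left side is at least $\int_{B_{R/4}}\Gamma$. Hence $\Gamma=0$ and $\nabla u=\nabla u'$ almost everywhere.
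\end{proof}

Write $\E^{\mathcal P}$ for expectation under the Palm law of this network, $o$ for its root, and $c_o$ for the total conductance at $o$. The \emph{pattern} of a finite family of finite paths records which pairs of positions are at the same vertex.

\begin{lem}\label{lln}
Balanced functions exist, and $0<\E^{\mathcal P}c_o^2<\infty$. Let $F(j)$ be the probability that three independent $k$-step jump chains from $j$ have a prescribed pattern. For $a\in\{1,2\}$ and continuous $\phi$,
\[
\frac1N\sum_j\phi(Y_j)\,c_j^aF(j)\xrightarrow{\P}\E^{\mathcal P}[c_o^aF(o)]\int\phi(T)\,\omega^a\,d\mu_0.
\]
\end{lem}

\begin{proof}
Draw $x_*\sim\mu_0$ independently. Put $H=D^2\varphi(x_*)$ and $s=\omega(x_*)^{1/2}/\ell$, and use the coordinates
\[
\tilde x=sH^{1/2}(x-x_*),\qquad \tilde y=sH^{-1/2}(y-T(x_*)).
\]
Recall that $\det H=f_0(x_*)/f_1(T(x_*))$. In these coordinates, $N\mu_0$ therefore converges to Lebesgue measure, and the targets with their masses converge in law to $\mathcal P$, independently of $x_*$. The map $\hat T$ becomes the gradient of a convex function $u_N$, with $u_N(0)=0$. By \eqref{close},
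\[
\limsup_N\E\int_{B_R}|\nabla u_N(\tilde x)-\tilde x|^2d\tilde x\le CR^d.
\]
So $u_N$ is tight for locally uniform convergence. Take a joint subsequential limit $(x_*,\mathcal P,u)$.

Freezing $H$ and $s$ on cubes of side $\sqrt\ell$ does not affect this limit. Shifting $x_*$ by a fixed $O(\ell)$ vector on each such cube changes its law by $o(1)$ in total variation. Hence the limit is stationary given $x_*$.

By Lemmas \ref{data} and \ref{regular}, the cells and neighbours of the targets in a bounded window stay in a window of tight size. Each of these cells is thus a bounded polytope defined by finitely many converging inequalities. Its limit has positive volume $m_y$, and no three points of $\mathcal P$ are collinear, so its facet areas converge too. With Fatou's lemma, this shows that $u$ is balanced for almost every $x_*$. By Lemma \ref{unique}, the limiting network does not depend on the subsequence.

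Recall that $w_{jk}=\partial\mu_0(L_j)/\partial\psi_k$. Our coordinates multiply masses by $N$ and increments of $\psi$ by $s^2$. Thus the conductances that converge are $Ns^{-2}w_{jk}=c_{jk}/\omega(x_*)$.

We now pass to averages. Let $\Phi_j$ be $(c_j/\omega(T^{-1}Y_j))^aF(j)$, truncated at a fixed level. By Lemma \ref{unique}, its limit is a function of $\mathcal P$ seen from the point. Approximate this function within $\epsilon$, in Palm $L^1$, by a bounded continuous function $\Phi'$ of the marked points in a fixed ball. Let $\Phi'_j$ be the value of $\Phi'$ in the coordinates centered at $Y_j$.

Given the data, a target away from $\partial Q$ falls in $\{\tilde y\in B_1\}$ with probability $(1+o(1))|B_1|/N$. The joint convergence above therefore gives $\limsup_N\E N^{-1}\sum_j|\Phi_j-\Phi'_j|\le\epsilon$. The configurations seen from two distinct targets converge to independent Palm processes, independent of the two locations. By Chebyshev's inequality, averages of $\Phi'_j$ with continuous spatial weights obey the weak law of large numbers. Let $\epsilon\to0$, and remove the truncation using the third moment in \eqref{moments}. That moment also gives $\E^{\mathcal P}c_o^2<\infty$.
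\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Condition on the targets and $\psi$. By the preceding lemmas, it is enough to treat a deterministic sequence of networks that satisfies \eqref{bilip}, \eqref{moments} and the limits in Lemma \ref{lln}. By Proposition \ref{law}, $\mathcal T_n$ is the weighted spanning tree of the network.

Let $(Z_t)_{t\in\R}$ be the stationary walk. A \emph{visit} is a jump time, marked by the vertex entered. Visits to $j$ have intensity $c_j/N$, and the total intensity $\lambda=N^{-1}\sum_jc_j$ has a positive finite limit. A \emph{repeat} is a pair of distinct visits to one vertex. Its \emph{lag} is the time between them.

Let $\P^0$ be the Palm law of the visits, with visit $0$ at time $0$. It is invariant under shifting the index of the visits. Under $\P^0$, the vertex of visit $0$ has law proportional to $c_j$, and the forward and backward jump chains from it are independent.

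\paragraph{Step 1: Repeats are local.}
The intensity of repeats at $j$ with lag $t$ is
\begin{equation}\label{intensity}
\frac{c_j}N\sum_kc_{jk}\,p_t(j,k)
=\frac{c_j}N\big(c_jp_t(j,j)+m_j\partial_tp_t(j,j)\big)
\le\frac{c_j^2}Np_t(j,j).
\end{equation}
Fix $1\le t\le N^{0.44}$, and call $j$ bad if $m_j<t^{-4}$ or $c_j>t$. By \eqref{moments} and Cauchy--Schwarz, the expected number of bad visits in $[-2t,0]$ is at most $Ct^{-1/2}$. At the other vertices, consider repeats that straddle time $0$ with lag in $[t,2t]$. By \eqref{intensity} and Lemma \ref{heat}, their expected number is at most $Ct^2(t^{-9/4}+t^6t^{-10})$. Sum over dyadic $t$. The probability that a repeat with lag in $[R,N^{0.44}]$ straddles time $0$ is then at most $CR^{-1/4}$.

Let $H_0$ be the holding time after visit $0$. Seen from its last visit before time $0$, the stationary walk has law $\lambda H_0\,d\P^0$. Moreover,
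\begin{equation}\label{holding}
\P^0(H_0<\epsilon)\le\frac1{\lambda N}\sum_jc_j\Big(\frac{\epsilon c_j}{m_j}\Big)^{1/4}\le C\epsilon^{1/4}.
\end{equation}
The preceding probability thus also tends to zero under $\P^0$ as $R\to\infty$, uniformly in $N$. By \eqref{holding}, shift invariance and Markov's inequality, the number of visits in $[-R,R]$ is tight under $\P^0$. Therefore
\begin{equation}\label{local}
\lim_{k\to\infty}\limsup_N\P^0\left(\begin{array}{c}\text{some visits }i\le0\le i'\text{ with }i'-i>k\\ \text{form a repeat of lag at most }N^{0.44}\end{array}\right)=0.
\end{equation}
Since $\E^0H_0=1/\lambda$, any fixed number of steps takes a tight amount of time. By \eqref{local} and Lemma \ref{lln}, two independent chains from the root of the infinite network almost surely meet at only finitely many pairs of times.

\paragraph{Step 2: Cuts and the constant $\kappa_d$.}
Call visit $i$ a \emph{cut} if no repeat of lag at most $\tau$ joins an index below $i$ to an index at least $i$. On the infinite network, drop the restriction on the lag. In each stretch from one cut up to, but excluding, the next, erase loops chronologically. For each remaining vertex, call its last visit in the stretch \emph{retained}.

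The infinite network is connected and is an equivariant function of a Poisson process. Under the Palm law biased by $c_o$, the two-sided chain together with its environment is therefore stationary and ergodic \citep[Section 4]{al}. By Step 1, two chains from $o$ have a meeting pair of times that is maximal for the product order. By the Markov property, there is then a vertex from which, with positive probability, two chains meet only at times $(0,0)$. By stationarity the root is such a vertex with positive probability. Hence cuts have positive probability, and almost surely they occur infinitely often in both directions.

Let $\Lambda$ be the set of vertices of the retained visits. Let $E_1$ be the event that visit $0$ is retained. Let $E_2$ be the event that, in addition, a third independent chain from $o$ never returns to $\Lambda$. Define
\begin{equation}\label{constants}
\gamma_0=\E^{\mathcal P}[c_o\mathbf 1_{E_1}],\qquad
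\alpha_0=\E^{\mathcal P}[c_o^2\mathbf 1_{E_2}],\qquad
\kappa_d=\gamma_0/\sqrt{\alpha_0}.
\end{equation}
Both expectations are finite. Every stretch has a retained visit, so $\gamma_0>0$. On $E_1$, the third chain has a last visit to $\Lambda$. So some vertex of $\Lambda$ has a positive probability of escape from $\Lambda$, and shift invariance gives $\alpha_0>0$.

Define $E_1,E_2$ in the same way on the finite networks. For $E_2$, follow each of the three chains for a duration that tends to infinity and is at most $\mathsf r$. Up to probability $\epsilon$, these events are the same function of a finite pattern on the finite and infinite networks. To see this, make three successive choices.
\begin{itemize}
\item By \eqref{local}, choose $k_1$ so that the third chain meets the other two only within the first $k_1$ steps of each. Here we use that, up to one tight holding time, the visits of a backward walk in a given duration are among those of a forward walk.
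\item Choose $k_2$ so that the limiting chain has cuts in $[-k_2,-k_1)$ and in $(k_1,k_2]$.
\item By \eqref{local} and shift invariance, choose $k_3$ so that the pattern on $[-k_3,k_3]$ determines all cuts in $[-k_2,k_2]$.
\end{itemize}
Let $\P_j^0$ denote $\P^0$ given that visit $0$ is at $j$. Lemma \ref{lln} and \eqref{moments} now give
\begin{equation}\label{rates}
\begin{split}
\frac1N\sum_j\phi(Y_j)\,c_j\P_j^0(E_1)&\to\gamma(\phi):=\gamma_0\int\phi(T)\,\omega\,d\mu_0,\\
\frac1N\sum_jc_j^2\P_j^0(E_2)&\to\alpha:=\alpha_0\int\omega^2d\mu_0.
\end{split}
\end{equation}
Note that $\kappa=\gamma(1)/\sqrt\alpha$. The same argument shows that the $\P^0$-probability of a cut has a positive limit.

\paragraph{Step 3: Independent blocks.}
Take $k$ independent stationary walks up to a time $C\sqrt N$. Split time into \emph{periods} of length $\mathsf r$. The first and last $b$ time units of a period are its \emph{buffers}, and the rest is its \emph{core}. There are $J=O(\sqrt N/\mathsf r)$ periods, which we order by walk and then by time.

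By Step 2 and \eqref{holding}, a unit time interval contains a cut with probability at least $c>0$. This event depends only on the walk within time $\tau$ of the interval. Use trials spaced $4\tau$ apart and Lemma \ref{heat}. Each half of every buffer then contains a cut, except with probability $O(Je^{-cN^{0.01}})$. We include the buffer just before time $0$, which thus contains the visit of the starting vertex.

The \emph{block} of a period is its trajectory without the first $\tau$ time units. By Lemma \ref{heat}, up to $o(1)$ in total variation, the blocks are independent stationary trajectories, independent of the starting vertices. Let $\Lambda_i$ be the list of vertices of the retained visits in core $i$. Set $\Lambda_i=\emptyset$ if either half-buffer adjacent to the core has no cut. Then $\Lambda_i$ is a function of block $i$.

Let $V_i$ be the sum of $1+c_j$ over the visits in core $i$, where $j$ is the vertex visited. The variables $V_i/\mathsf r$ are uniformly integrable. Indeed, write $V(I)$ for the same sum over a time interval $I$. The Palm formula gives
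\[
\E\big[V([0,1]);V([0,1])>R\big]\le\lambda\,\E^0\big[1+c_{Z_0};V([-1,1])>R\big].
\]
Under $\P^0$, $V([-1,1])$ is tight and $c_{Z_0}$ has a bounded second moment. So $V([0,1])$ is uniformly integrable, and so are averages of its translates.

By \eqref{rates}, the mean of $\mathsf r^{-1}\sum_{j\in\Lambda_i}\phi(Y_j)$ tends to $\gamma(\phi)$. For $\phi\ge0$, the weak law of large numbers and the monotonicity of partial sums give
\begin{equation}\label{length}
\sum_{i\in I}\sum_{j\in\Lambda_i}\phi(Y_j)=\gamma(\phi)\,\mathsf r\,\#I+o_\P(\sqrt N),
\end{equation}
uniformly over intervals $I$ of periods.

For $i<i'$, let $I_{ii'}$ indicate that core $i'$ has a visit in $\Lambda_i$. Given one block, the probability that the core of an independent block shares a visited vertex with its core is at most
\begin{equation}\label{meet}
\mathsf rV_i/N.
\end{equation}
To compute $\E I_{ii'}$, decompose according to the first visit of core $i'$ in $\Lambda_i$, and the first retained visit of core $i$ at the same vertex. Pairs of visits at $j$ have intensity $c_j^2/N^2$. From such a pair we see a two-sided chain and, reading block $i'$ backwards, a third chain. The required event is $E_2$, up to two negligible errors. An earlier retained visit to $j$ is excluded by \eqref{local}. A half-buffer without a cut is excluded by \eqref{meet} and uniform integrability. Integrating \eqref{rates} over the two visit times gives
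\begin{equation}\label{hit}
\E I_{ii'}=(\alpha+o(1))\,\mathsf r^2/N.
\end{equation}

\paragraph{Step 4: Distant repeats.}
Call a repeat \emph{distant} if its lag exceeds $\tau$ or if it joins different walks. By \eqref{intensity} and Lemma \ref{heat}, distant repeats have intensity at most $C/N$ in the plane of pairs of times. The pairs of times that involve a buffer, or lie in a single period, have total area $o(N)$. So with probability tending to one, every distant repeat joins the cores of two different periods. For the same reason, distant repeats avoid any fixed number of periods chosen independently of the walks.

Let $\epsilon_N\to0$ slowly enough. By uniform integrability, $\max_iV_i\le\epsilon_N\sqrt N$ with probability tending to one. By \eqref{meet}, discarding the blocks that violate this bound does not change \eqref{hit}. After this truncation, the expected number of triples in which one core meets two others is at most
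\begin{equation}\label{triples}
CJ^3\cdot\frac{\mathsf r^2}N\cdot\frac{\epsilon_N\mathsf r}{\sqrt N}=O(\epsilon_N).
\end{equation}
Hence, with probability tending to one, each period has distant repeats with at most one other.

Each $I_{ii'}$ is independent of the family of indicators that involve neither $i$ nor $i'$. By \citet[Theorem 2]{agg}, the total variation distance to independent Poisson variables with the same means is at most a constant times $\sum\E I\,\E I'+\sum_{I\ne I'}\E[II']$. Both sums run over pairs of indicators that share an index. The first is $O(J^3\mathsf r^4/N^2)=o(1)$, and the second is bounded by \eqref{triples}. Measure time in units of $\sqrt{N/\alpha}$. By \eqref{hit}, the pairs with $I_{ii'}=1$ converge to a unit-rate Poisson process on pairs (earlier time, later time).

\paragraph{Step 5: Wilson's algorithm.}
Fix $M>0$. Add a vertex $\partial$, joined to each $j$ by the conductance $m_j\sqrt{\alpha/N}/M$. Let $\mathcal F$ be the weighted spanning tree of the enlarged network, with $\partial$ deleted. We use two standard facts.
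\begin{itemize}
\item The part of $\mathcal F$ that joins $k$ given vertices to their roots is generated by successive loop-erased walks from these vertices \citep{wilson}. Each walk stops on hitting the earlier branches, or at an independent exponential time, of mean $M$ in our units.
\item The spanning tree of a connected subnetwork stochastically dominates the restriction to it of the spanning tree of the whole network \citep[Lemma 10.3]{lp}. So we may arrange that $\mathcal F\subset\mathcal T_n$.
\end{itemize}

Run the algorithm with the walks of Step 3. Their horizon can be taken to exceed the exponential times with probability arbitrarily close to one. Work on the events of Steps 3 and 4. Call a period \emph{exceptional} if it is the first of a walk, contains an exponential time, or takes part in a distant repeat. There are $O_\P(1)$ exceptional periods.

After a cut, a walk can meet what was built earlier only through a distant repeat. In the absence of such a meeting, it appends the loop erasure of each stretch. Consider a pair $i<i'$ joined by distant repeats. Neither period belongs to another such pair. So when core $i'$ begins, the current forest contains either exactly $\Lambda_i$ from core $i$, or nothing from it. There are three cases.
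\begin{itemize}
\item If $I_{ii'}=0$, or if period $i$ is absent, these repeats have no effect.
\item If $I_{ii'}=1$ and $i$ is on the current branch, the periods of that branch between $i$ and $i'$ are erased. Parts of these two periods may remain, and the stretchwise erasure resumes at a cut in the next buffer.
\item If $I_{ii'}=1$ and $i$ is on an earlier branch, the current walk attaches there and stops.
\end{itemize}
Thus the periods on the path between two starting vertices are determined by the $I_{ii'}$ and the exponential times. They form $O_\P(1)$ intervals. The buffers and the exceptional periods contain $o_\P(\sqrt N)$ visits in total. By \eqref{length}, whenever starting vertices $a$ and $a'$ are connected in $\mathcal F$,
\begin{equation}\label{path}
\sum_{j\text{ on their path}}\phi(Y_j)=\gamma(\phi)\sqrt{N/\alpha}\;S^N_{aa'}+o_\P(\sqrt N).
\end{equation}
Here $S^N_{aa'}$ is the total rescaled duration of these intervals. Set $S^N_{aa'}=\infty$ if the two vertices are not connected.

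The three rules above are continuous at every configuration of finitely many pairs with distinct times. By Step 4, $S^N$ therefore converges in law to an array $S^{(M)}$ whose law depends only on $k$ and $M$.

\paragraph{Step 6: Identification of the limit.}
In the limiting construction, the length of the first branch grows at unit speed and jumps into $[0,x]$ at rate at most $x$. It can end below $x$ only if its lifetime is below $x$, or if such a jump occurs in its last $x$ units of time. This has probability at most $x/M+x^2$. Otherwise, each later walk attaches before its exponential time, except with probability at most $1/(Mx)$. Taking $x=M^{-1/3}$ shows that $S^{(M)}$ is finite with probability $1-o(1)$ as $M\to\infty$. When all starting vertices are connected in $\mathcal F$, their paths in $\mathcal F$ and in $\mathcal T_n$ coincide.

Now take the complete graph with $m_j=1$ and $c_{jk}=1/N$. Its repeats converge to the same Poisson process, as in the birthday problem, with $\gamma(1)=\alpha=1$. It therefore gives the same arrays $S^{(M)}$. Its spanning tree is the uniform labelled tree. By Aldous's theorem, $S^{(M)}$ converges in law to $\mathsf D$ as $M\to\infty$. Hence \eqref{path} with $\phi=1$ shows that the distances in $\mathcal T_n$ between $k$ independent vertices of law $(m_j/N)$, divided by $\kappa\sqrt N$, converge to $\mathsf D$.

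Any of the starting vertices may be drawn uniformly instead. Indeed, for an event $E$ and any $\epsilon>0$, changing the law of one starting vertex gives
\[
\P_{\rm uniform}(E)\le A\epsilon^{3/4}+\epsilon^{-1}\P_{\rm stationary}(E)
\]
by \eqref{moments}. So negligible events remain negligible. The limiting law of the blocks is also unchanged, by Step 3.

Finally, remove the conditioning. The targets are exchangeable, so fixed indices may be replaced by uniform vertices. This proves the third claim. By Proposition \ref{tree}, $K_n$ is the distance from vertex $N$ to a vertex drawn with law $(m_j/N)$, which proves the first claim. Since $\mathsf D_{12}>0$ almost surely, \eqref{path} shows that the average of $\phi(Y_j)$ along this path tends in probability to $\gamma(\phi)/\gamma(1)=\int\phi(T)\,d\bar\mu$. The edges of the path are labelled by $\mathcal R_n$. By \eqref{close}, $X_i$ is uniformly close to $T^{-1}(Y_j)$ when $j\in e_i$. As $T$ is a homeomorphism, the second claim follows.
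\end{proof}

\section{Proofs of Section \ref{applications}}

\begin{proof}[Proof of Proposition \ref{online}]
Theorem \ref{main} and Fatou's lemma give
\[
\liminf_k\E K_k/\sqrt k\ge\kappa\,\E\mathsf D_{12}=\kappa\sqrt{\pi/2}.
\]
The claim follows from $\sum_{k<n}\sqrt k\sim\frac23n^{3/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{flip}]
Let $S$ be the set of $x\in Q$ such that $h(\cdot,0)$ is discontinuous at $x$ or $h(\cdot,1)$ is discontinuous at $T(x)$. It is closed because $h$ is binary. It is $\bar\mu$-null and contains the boundary of $F^\star$ in $Q$.

For $i\le n$, both $T_n(X_i)$ and $T_{n+1}(X_i)$ belong to $\partial\hat\varphi(X_i)$. Fix $\epsilon>0$. By \eqref{close}, with probability tending to one, the conditions $i\in F_n^\star$, $i\in F_{n+1}^\star$ and $X_i\in F^\star$ are equivalent for all $i\le n$ with $\operatorname{dist}(X_i,S)\ge\epsilon$. By the second part of Theorem \ref{main}, the fraction of $\mathcal R_n$ within distance $\epsilon$ of $S$ vanishes in probability as $n\to\infty$ and then $\epsilon\to0$.

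It follows that $\#(F_n^\star\cap\mathcal R_n)/K_n\to\bar\mu(F^\star)$ in probability. Since $F_n^\star\,\triangle\,F_{n+1}^\star\subset\mathcal R_n\cup\{n+1\}$, it also follows that $\#(F_n^\star\,\triangle\,F_{n+1}^\star)/K_n\to0$ in probability. The first part of Theorem \ref{main} gives both claims.
\end{proof}

\end{document}
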